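# Global minima, accuracy, and a sharp factor of two in bias-free two-layer GCNs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy the nonlinearity of a bias-free two-layer graph convolutional network (GCN) can add on two-class data that are symmetric about the origin. Brown et al. (2023) proved that it never lowers the cross-entropy. They concluded that a linear GCN has optimal accuracy on the contextual stochastic block model (cSBM). We show that the error can in fact be lower by a factor approaching two, and never by more.

First, we prove that such a network closes at most half of the gap between the best linear model and the best scale-invariant classifier. With unrestricted linear aggregators, a fixed number of nodes, and features that have a density, the optimum closes exactly half. Second, we show that the factor two is sharp on the cSBM itself, for both sum and mean aggregation, in a limit of strong homophily and strong, high-dimensional features. Third, for sum aggregation on power-law degree-corrected cSBMs with finite degree variance, we find the exact large-degree asymptotics of the optimal error. It is half the linear error, and five hidden units attain it. Finally, adding one universal node to a cSBM drives every linear sum-aggregation GCN to 50% accuracy, while four hidden units approach 75% at large degree.

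## 1 Introduction

Linear graph convolutions often compete well with nonlinear graph neural networks (GNNs), and random graph models help to explain why. Brown et al. (2023) gave an explanation based on symmetry. If negating all labels and features preserves the data distribution, then deleting the ReLU from a bias-free two-layer GCN, and halving its output, cannot increase the cross-entropy. They then computed the accuracy of the linear GCN on the cSBM and presented it as the best accuracy available to any such GCN.

The cross-entropy inequality and the accuracy computation are both correct. The step between them fails, because the network with the least cross-entropy need not make the fewest mistakes. We find the exact size of this discrepancy.

For bias-free two-layer GCNs on class-symmetric data, we:

1. prove that the error is at least half that of the best linear model, and give an exact formula for the optimal error when aggregators are unrestricted, the number of nodes is fixed, and features have a density;
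2. construct cSBMs, with strong homophily and strong high-dimensional features, on which the architecture analyzed by Brown et al. comes arbitrarily close to this bound;
3. show that sum aggregation attains the bound asymptotically on every power-law degree-corrected cSBM in a broad finite-variance family, as the average degree grows;
4. show that the gain in accuracy is at most 25 percentage points, and that a cSBM with a universal node approaches this gain.

## 2 Previous work

The closest work is Brown et al. (2023), whose framework and pairing of a sample with its negation we use throughout. Their argument rests on the fact that a bias-free two-layer ReLU network is a linear function plus an even one. Basri et al. (2019) found this restriction through harmonic analysis. Lyu et al. (2021) and Zhang et al. (2025) showed that, on symmetric data and under conditions on the initialization, training such networks yields linear predictors. Zhang et al. also noted that these networks fail on a nonlinear odd classification task. Bamberger et al. (2023) proved uniform approximation lower bounds for them. None of these results determines the best attainable classification error.

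On the cSBM, Wei et al. (2022) compared linear propagation with a nonlinear rule that uses shifted ReLUs, which lies outside the bias-free class. Baranwal et al. (2023) and Baranwal (2026) studied likelihood-based message passing on sparse graphs. Sabanayagam et al. (2022) found through a kernel analysis that linear and ReLU GCNs separate classes comparably well. Li et al. (2023) related separability to node degree in the degree-corrected cSBM.

It is well known that minimizing a convex loss over a restricted class can fail to minimize the error (Ben-David et al., 2012; Long and Servedio, 2013). Our contribution is the sharp size of that failure for this architecture, with matching constructions on block models.

## 3 Background

Following Brown et al., a sample is a tuple $x=(G,i,v,X)$. Here $G$ is a finite graph, $i$ is the node to classify (the *root*), $v$ gives each node a label in $\{\pm1\}$, and $X$ gives each node a feature vector in $\mathbb R^{m_{\rm feat}}$. The data are *class-symmetric* if $x$ and $-x=(G,i,-v,-X)$ have the same law.

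A *model* is a measurable real function $y$ of $(G,i,X)$. Its cost and error are
$$C(y)=\mathbb E\log(1+e^{-v_iy}),\qquad \operatorname{err}(y)=P(v_iy<0)+\tfrac12P(y=0).$$
Let $e_*$ be the least error of a model whose sign is unchanged when $X$ is multiplied by a positive constant.

### 3.1 Stochastic block models

In the cSBM (Deshpande et al., 2018), $n$ nodes receive independent uniform labels. Nodes $j,k$ are joined independently with probability $d(1+\theta v_jv_k)/n$. The edge information parameter of Brown et al. is $\lambda=\theta\sqrt d$. Features are
$$X(k)=\mu v_km+z_k,$$
where the $z_k$ are independent standard Gaussian vectors. We take $m$ to be the first coordinate vector and write $h^{(r)}$ for coordinate $r$ of a vector $h$.

As in their accuracy formula, we work in the large-node limit, except in Section 5. The neighborhood of $i$ is then a tree of depth two. The root has $K$ children, child $j$ has $N_j$ children, and these numbers are independent and Poisson with mean $d$. Each edge is independently a *cross edge*, joining opposite labels, with probability $q=(1-\theta)/2$.

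The degree-corrected model (Karrer and Newman, 2011) uses a random weight $W$ with mean one. In its large-node limit, $K$ is Poisson with mean $dW$ and $N_j$ is Poisson with mean $dW_j$. The $W_j$ are independent and size-biased:
$$P(W_j>w)=\mathbb E[W;\,W>w].$$
Labels and features are generated as before. All these models are class-symmetric.

### 3.2 Graph neural networks

Let $\sigma$ be the ReLU. A *generalized GCN*, in the sense of Brown et al., is
$$y(x)=(\phi'_G\circ\sigma\circ\phi_G)[X](i),$$
where $\phi_G,\phi'_G$ are linear maps that may depend arbitrarily on $G$. Its linearization is $L[y]=\frac12(\phi'_G\circ\phi_G)[X](i)$. Since $\sigma(z)-\sigma(-z)=z$,
$$y(x)-y(-x)=2L[y](x).\tag{1}$$

Let $\mathcal N(j)$ consist of $j$ and its neighbors. A *sum GCN* is
$$y=\sum_{j\in\mathcal N(i)}f(h_j),\qquad h_j=\sum_{k\in\mathcal N(j)}X(k),\qquad f(h)=\sum_rc_r\,\sigma(w_r\cdot h).$$
Its *width* is the number of terms in $f$. A *mean GCN* replaces both neighborhood sums by averages.

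Each of these three classes contains the linearizations of its members. Within a given class, $e_2$ denotes the infimum of the error over all widths and weights. The infimum over the linear members is $e_{\rm lin}$.

A linear sum or mean GCN has the form $\sum_k\omega_k\,w\cdot X(k)$, with coefficients $\omega_k$ fixed by the graph. For $\|w\|=1$, conditioning on the graph and labels gives its error on the block models:
$$\mathbb E\,\Phi\!\left(-\gamma S/\sqrt V\right),\qquad \gamma=\mu\,w\cdot m,\quad S=v_i\sum_k\omega_kv_k,\quad V=\sum_k\omega_k^2.\tag{2}$$
Here $\Phi$ is the standard normal distribution function. The value $\gamma=0$ also covers the zero model. For sum GCNs on the cSBM with $w=\pm m$, equation (2) is one minus the accuracy in Theorem 3 of Brown et al.

## 4 Theoretical results

Section 4.1 gives the lower bound. Sections 4.2 and 4.3 match it on block models.

### 4.1 Accuracy bounds for class-symmetric data

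**Theorem 1.** *Suppose that the data are class-symmetric.*

1. *Every generalized GCN $y$ satisfies*
$$\operatorname{err}(y)\ \ge\ \tfrac12\big(\operatorname{err}(L[y])+e_*\big).$$
*Hence $e_2\ge e_{\rm lin}/2$ and $e_{\rm lin}-e_2\le1/4$ in each of the three classes.*
2. *If $(G,i)$ takes finitely many values and $X$ has a density given $(G,i)$, then for generalized GCNs*
$$e_2=\tfrac12(e_{\rm lin}+e_*).$$
3. *In each of the three classes, every global minimizer $y$ of the cost equals $L[y]$ almost surely.*

*Proof.* See Appendix A. By (1), a network cannot reverse its linearization at both $x$ and $-x$. It can, however, give both samples the same label, which amounts to tossing a coin on that pair. The best network does so exactly where its linearization disagrees with the optimal scale-invariant rule. ∎

**Remark 1.** Part 3 is the equality case of the Jensen argument of Brown et al. In the setting of part 2, it shows that every global minimum of the cost has at least twice the optimal excess error over $e_*$. Part 2 uses aggregators that need not be local or permutation-equivariant. The remaining constructions use only sums and means.

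**Remark 2.** The proof of part 1 needs only that $y(x)-y(-x)$ is linear in $X$, provided $e_*$ is replaced by the Bayes error. The bound $e_2\ge e_{\rm lin}/2$ therefore also covers leaky ReLU, softplus, GELU and SiLU activations, and it allows an output bias. The proof does not apply to hidden biases or additional layers.

### 4.2 Analysis of the cSBM

**Theorem 2.** *For sum GCNs, and also for mean GCNs, the infimum of $e_2/e_{\rm lin}$ over all large-node cSBMs is exactly $1/2$. More precisely,*
$$\limsup_{q\to0}\ \limsup_{\mu,\,m_{\rm feat}\to\infty}\ \frac{e_2}{e_{\rm lin}}\ \le\
\begin{cases}\dfrac12+o(1)\ \text{ as }d\to\infty,&\text{for sum GCNs},\\[3mm]
\dfrac1{2(1-e^{-d})}\ \text{ for every }d>0,&\text{for mean GCNs}.\end{cases}$$

*Proof.* See Appendix B. The noise coordinates of $h_j$ reveal the degree of $j$. Comparing them with the signal coordinate shows whether $j$ touches a cross edge. This comparison is an even function of $h_j$, so the network can approximate it. ∎

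**Remark 3.** Thus the formula of Brown et al. is not the optimal accuracy of their architecture. For mean GCNs at $d=10$, the degree used in their experiments, the bound above is already less than $0.5001$. The errors in this construction are very small, because both the edges and the features are highly informative.

### 4.3 Degree-corrected SBMs

With heavy-tailed degrees, the factor two appears at fixed homophily, signal strength and feature dimension. Assume that $W\ge w_0>0$ and that $P(W>w)$ is asymptotic to a positive multiple of $w^{-\alpha-1}$, where $\alpha>1$. Then $M=\mathbb EW^2=\mathbb EW_j$ is finite, and
$$P(W_j>w)\sim c_*w^{-\alpha}$$
for some $c_*>0$.

**Theorem 3.** *Fix such a weight law, $0<|\theta|<1$, $\mu>0$ and $m_{\rm feat}\ge2$. Put*
$$\kappa=\frac{1-|\theta|}{2}\,c_*\,(|\theta|M)^{-\alpha}\,\mathbb E[W^{1-\alpha}].$$
*For sum GCNs on the large-node degree-corrected cSBM, the following hold as $d\to\infty$.*

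1. *$e_{\rm lin}\sim\kappa d^{1-\alpha}$.*
2. *$e_2\sim\frac12\kappa d^{1-\alpha}$, and networks of width five attain this asymptotic.*
3. *If every $w_r$ must be parallel to $m$, the optimal error over all widths is asymptotic to $\kappa d^{1-\alpha}$.*

*Proof.* See Appendix C. A linear GCN errs mainly when one misleading hub outweighs all other neighbors of the root. The nonlinear network detects hubs and removes these errors for one class, at asymptotically no cost to the other. ∎

**Remark 4.** By part 3, the entire leading-order gain depends on feature coordinates that are independent of the labels. At a node of degree $D$, the signal coordinate of $h_j$ has order $D$ and a noise coordinate has order $\sqrt D$. Their ratio lets a scale-invariant network recognize a hub.

**Remark 5.** When $W\equiv1$, the moment bounds of Appendix C.1 show that the linear error decays faster than every power of $d$. At large degree, power-law tails therefore hurt bias-free sum GCNs of every width. This contrasts with the benefit that Brown et al. observed for trained architectures at $d=10$.

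## 5 Effect of added structure: a universal node

The gain can also be large in absolute terms. Take the cSBM on $n$ nodes and add a node $o$ adjacent to all of them, like the master node of Gilmer et al. (2017). Give $o$ the zero feature vector and an independent uniform label. Choose the root uniformly among the original nodes. The data remain class-symmetric.

**Theorem 4.** *Fix $0<|\theta|<1$, $\mu>0$ and $m_{\rm feat}\ge2$ in this model.*

1. *For each $d$, the error of every sequence of linear sum GCNs tends to $1/2$ as $n\to\infty$.*
2. *There are sum GCNs $y_d$ of width four such that*
$$\lim_{d\to\infty}\limsup_{n\to\infty}\operatorname{err}(y_d)=\tfrac14.$$

*Proof.* See Appendix D. ∎

Every global minimum of the cost over sum GCNs is thus asymptotically at chance level. The same architecture approaches 75% accuracy, which is the largest gain that Theorem 1 allows.

## 6 Reproducibility statement

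All results are analytic, and Appendices A–D contain the proofs. They concern the best possible weights, and we do not claim that a training algorithm finds them. The lower bound covers the symmetric normalization of Kipf and Welling (2017), but we have not proved sharpness for that normalization.

## A Analysis of class-symmetric data

### A.1 Approximating even functions

The following lemma is a form of the classical density theorem for the cosine transform. We include a proof.

**Lemma 1.** *Let $g:\mathbb R^N\to\mathbb R$ be Borel and even, with $g(th)=tg(h)$ for $t\ge0$. For every finite Borel measure $\nu$, some sequence of finite linear combinations of the functions $h\mapsto|w\cdot h|$ converges to $g$ $\nu$-almost everywhere.*

*Proof.* Let $\mathcal V$ be the uniform closure of these combinations on the unit sphere. For unit vectors $u,z$ and a standard Gaussian vector $w$, the Hermite polynomials satisfy
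$$\mathbb E\big[\,|w\cdot u|\,\mathrm{He}_{2k}(w\cdot z)\big]=\zeta_k(u\cdot z)^{2k},\qquad \zeta_k=\mathbb E\big[\,|Z|\,\mathrm{He}_{2k}(Z)\big],$$
where $Z$ is standard normal. Clearly $\zeta_0>0$. For $k\ge1$, two integrations by parts give $\zeta_k=\sqrt{2/\pi}\,\mathrm{He}_{2k-2}(0)\ne0$.

As a function of $u$, the expectation on the left lies in $\mathcal V$. The powers $(u\cdot z)^{2k}$ span the even polynomials, so $\mathcal V$ contains every even continuous function on the sphere.

Project $\nu$ radially to the sphere, ignoring the origin, and symmetrize it. Even continuous functions are dense in measure among even Borel functions. Choose an almost everywhere convergent subsequence and extend it homogeneously. ∎

Both $w\cdot h$ and $|w\cdot h|$ are combinations of $\sigma(\pm w\cdot h)$. Hence any linear function plus such a $g$ is an almost everywhere limit of bias-free two-layer networks.

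### A.2 Proof of Theorem 1

Let $r=\mathbb E[v_i\mid G,i,X/\|X\|]$, with $0/0=0$. By class symmetry, we may choose $r$ so that $r(-x)=-r(x)$.

A model with scale-invariant sign has error $\frac12-\frac12\mathbb E[r\operatorname{sgn}y]$. Hence $e_*=\frac12-\frac12\mathbb E|r|$. Averaging over $x$ and $-x$ gives
$$\operatorname{err}(y)-e_*=\tfrac12\mathbb E\big[|r|(1-u_y\operatorname{sgn}r)\big],\qquad u_y=\frac{\operatorname{sgn}y(x)-\operatorname{sgn}y(-x)}2.\tag{3}$$
For a linear model $L$, we have $u_L=\operatorname{sgn}L$.

**Part 1.** Put $L=L[y]$. By (1), $u_yL\ge0$, and $u_y=0$ when $L=0$. Wherever $r\neq0$, we claim that
$$1-u_y\operatorname{sgn}r\ \ge\ \tfrac12(1-\operatorname{sgn}L\operatorname{sgn}r).$$
If $rL>0$, the right side is zero and the left side is nonnegative. If $rL\le0$, the left side is at least one and the right side is at most one. Substituting into (3) proves the inequality. The bound on $e_{\rm lin}-e_2$ follows because $e_{\rm lin}\le1/2$.

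**Part 2.** Take any linear model $L$. If it vanishes identically for some value of $(G,i)$, replace it there by the better of a nonzero linear form and its negative. This does not increase the error. Since $X$ has a density, we now have $L\ne0$ almost surely. Define
$$\hat y=L+2|L|\,\mathbf 1\{rL<0\}.$$
The second term is even and positively homogeneous in $X$. Where $rL\ge0$, we have $u_{\hat y}=\operatorname{sgn}L$. Where $rL<0$, both $\hat y(x)$ and $\hat y(-x)$ are positive, so $u_{\hat y}=0$. Equation (3) gives
$$\operatorname{err}(\hat y)-e_*=\tfrac12\big(\operatorname{err}(L)-e_*\big).$$

For each $(G,i)$, Lemma 1 approximates $\hat y$ almost surely by two-layer networks in the full feature array $X$. Pad these networks to a common width. Let $\phi_G$ place at node $i$ the preactivations of the network for $(G,i)$, and let $\phi'_G$ apply its output weights there. This produces generalized GCNs converging almost surely to $\hat y$.

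Since $\hat y\ne0$ almost surely, the errors converge too. Taking the infimum over $L$ and using part 1 proves the formula.

**Part 3.** Let $\ell(z)=\log(1+e^{-z})$. Symmetry, convexity and (1) give
$$C(y)=\tfrac12\mathbb E\big[\ell(v_iy(x))+\ell(-v_iy(-x))\big]\ge C(L[y]).$$
A minimizer has finite cost and must attain equality. Strict convexity then forces $y(x)=-y(-x)$ almost surely, so $y=L[y]$. ∎

## B Analysis of the cSBM

Theorem 1 gives $e_2/e_{\rm lin}\ge1/2$, so only the upper bounds in Theorem 2 remain.

### B.1 Reduction to a single cross edge

Let $\mathcal E$ be an event determined by the depth-two tree and its labels. Write $\Lambda(\mathcal E)$ for the expected number of edges $e$ such that $\mathcal E$ holds when $e$ is the only cross edge. The expectation is over the tree and the uniform root label, so it does not depend on $q$.

For $j\in\mathcal N(i)$, put $D_j=|\mathcal N(j)|$ and $s_j=\sum_{k\in\mathcal N(j)}v_k$. Define
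$$(a_j,b_j)=\begin{cases}(s_j,\ \sqrt{D_j})&\text{for sum GCNs},\\ (s_j/D_j,\ 1/\sqrt{D_j})&\text{for mean GCNs}.\end{cases}$$

**Lemma 2.** *Let $g:\mathbb R\times(0,\infty)\to\mathbb R$ be continuous, positively homogeneous of degree one, and even in its first argument. Put*
$$Y=\sum_{j\in\mathcal N(i)}\big(a_j+g(a_j,b_j)\big).$$
*Suppose that $v_iY>0$ whenever there is no cross edge. Then, for fixed $d$ and with $S$ as in (2),*
$$\limsup_{q\to0}\ \limsup_{\mu,\,m_{\rm feat}\to\infty}\frac{e_2}{e_{\rm lin}}\le\frac{\Lambda(v_iY\le0)}{\Lambda(S<0)}.$$

*Proof.* We first bound $e_2$. Define
$$a(h)=\frac{h^{(1)}}\mu,\qquad b(h)=\Big(\frac1{m_{\rm feat}-1}\sum_{r\ge2}(h^{(r)})^2\Big)^{1/2},\qquad \hat f(h)=a(h)+g(a(h),b(h)),$$
with the last term set to zero when $b(h)=0$. Put $\hat y=\sum_{j\in\mathcal N(i)}\hat f(h_j)$. The outer normalization in a mean GCN does not affect signs.

Apply Lemma 1 with the finite measure $\nu=\mathbb E\sum_{j\in\mathcal N(i)}\delta_{h_j}$. It gives $e_2\le P(v_i\hat y\le0)$.

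As $\mu,m_{\rm feat}\to\infty$, the law of large numbers gives $(a(h_j),b(h_j))\to(a_j,b_j)$ in probability. Hence $\hat y\to Y$ in probability. The number $N$ of edges in the tree has finite second moment, and therefore
$$\limsup_{\mu,\,m_{\rm feat}\to\infty}e_2\le P(v_iY\le0)\le q\,\Lambda(v_iY\le0)+q^2\,\mathbb EN^2.$$

Next we bound $e_{\rm lin}$. It is at least the infimum of (2) over all $\gamma\in\mathbb R$, which does not depend on $\mu$ or $m_{\rm feat}$. Consider any sequence of pairs $(q,\gamma)$ with $q\to0$. After passing to a subsequence, there are two cases.

- If $\gamma$ is bounded above, isolated roots contribute $e^{-d}\Phi(-\gamma)$ to (2). This is bounded away from zero.
- If $\gamma\to\infty$, keep only configurations with one cross edge. Each has probability $q(1-q)^{N-1}$ given the tree, and $\Phi(-\gamma S/\sqrt V)\to1$ whenever $S<0$. By Fatou's lemma, (2) is at least $q(\Lambda(S<0)-o(1))$.

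Thus $e_{\rm lin}\ge q(\Lambda(S<0)-o(1))$, uniformly in $\mu$ and $m_{\rm feat}$. ∎

For both aggregators, $t_j:=a_j^2/b_j^2=s_j^2/D_j$. If $j$ touches no cross edge, then $t_j=D_j$. If it touches exactly one, then $t_j$ lies in
$$\mathcal B=\{(D-2)^2/D:D\ge2\}=\{0,\tfrac13,1,\tfrac95,\dots\}.$$
When there is no cross edge, or the only cross edge does not touch the root, every $j\in\mathcal N(i)$ has $v_is_j>0$.

The remaining case is a single cross edge from the root to a child, which we number $1$. A root of degree $K$ contributes this case to $\Lambda$ with weight
$$\pi_K=K\,\frac{e^{-d}d^K}{K!}.$$
In this case,
$$v_is_i=K-1,\qquad v_is_1=-N_1,\qquad v_is_j=N_j+2\quad(2\le j\le K).\tag{4}$$

### B.2 Sum aggregation

For $D\ge5$, the number $(D-2)^2/D=D-4+4/D$ is not an integer. So $\mathcal B$ and $\{2,3,\dots\}$ are disjoint closed sets. Choose a continuous $F:[0,\infty)\to[-1,1]$ equal to $1$ on the first set and $-1$ on the second. For $0<\delta<1$, take
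$$g(a,b)=(1-\delta)\,|a|\,F(a^2/b^2).$$
Each summand of $Y$ has the sign of $s_j$. Thus Lemma 2 applies, and only the case (4) contributes.

Put $R_K=\sum_{j=2}^K(N_j+2)-N_1$. Substituting (4) gives $S=K-1+R_K$ and
$$v_iY=\begin{cases}(2-\delta)(K-1)+\delta R_K&\text{if }v_i=1,\\ \delta(K-1)+(2-\delta)R_K&\text{if }v_i=-1.\end{cases}$$
By dominated convergence,
$$\limsup_{\delta\to0}\Lambda(v_iY\le0)\le\tfrac12\pi_1+\tfrac12\sum_{K\ge1}\pi_KP(R_K\le0).\tag{5}$$

Now let $d\to\infty$. We have $\pi_1=\pi_2/d$, and the central limit theorem gives $P(R_2\le0)\to1/2$. For $K\ge3$, the Chernoff bound for a difference of independent Poisson variables gives
$$P(R_K\le0)\le e^{-d(\sqrt{K-1}-1)^2}\le e^{-d(K-1)/12}.$$
These terms contribute at most
$$de^{-d}\sum_{k\ge2}\frac{(de^{-d/12})^k}{k!}=o(\pi_2).$$
The right side of (5) is therefore $(\frac14+o(1))\pi_2$. On the other hand,
$$\Lambda(S<0)\ge\pi_2\,P(N_2-N_1+3<0)=\big(\tfrac12-o(1)\big)\pi_2.$$
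Lemma 2 holds for every $\delta$, so the first bound in Theorem 2 follows.

### B.3 Mean aggregation

Take $g(a,b)=\sqrt2\,b\,\sigma(1-3a^2/b^2)$. Suppose that there is at most one cross edge. Then $g(a_j,b_j)=1$ if $D_j=2$ and $s_j=0$, and $g(a_j,b_j)=0$ otherwise. Again Lemma 2 applies and only (4) contributes. In that case,
$$v_i\sum_{j\in\mathcal N(i)}a_j=\frac{K-1}{K+1}+K-1-\frac{N_1}{N_1+2}.$$

If $K\ge2$, this expression is positive. A term $g=1$ occurs only at child $1$ and only when $N_1=0$, in which case the expression is at least $4/3$. Hence $v_iY>0$.

If $K=1$, the expression has absolute value less than one, and the root contributes $g=1$. Hence $Y>0$ for either root label.

It follows that $\Lambda(v_iY\le0)=\pi_1/2$. The quantity $S$ has the sign of the displayed expression, which is negative exactly when $K=1$ and $N_1\ge1$. Thus $\Lambda(S<0)=\pi_1(1-e^{-d})$, which completes the proof of Theorem 2. ∎

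## C Analysis of the degree-corrected cSBM

We use the following classical single-big-jump theorem (see Mikosch and Nagaev, 1998; Denisov et al., 2008). Let $U_1,U_2,\dots$ be i.i.d. and nonnegative, with $P(U_1>w)\sim cw^{-\alpha}$, $c>0$ and $\alpha>1$. Then for each fixed $t>0$,
$$P\Big(\frac1K\sum_{j\le K}U_j-\mathbb EU_1>t\Big)\sim c\,t^{-\alpha}K^{1-\alpha}\qquad(K\to\infty).\tag{6}$$

### C.1 Preliminary estimates

Write $\beta=|\theta|$. Constants denoted by $C$ do not depend on $d$ or $K$. Condition on $v_i=1$, and put $y^+=y(x)$ and $y^-=-y(-x)$. By class symmetry,
$$\tfrac12\sum_\pm P(y^\pm<0)\le\operatorname{err}(y)\le\tfrac12\sum_\pm P(y^\pm\le0).\tag{7}$$

The event $K<w_0d/2$ has exponentially small probability. Since $K/d\to W$ in probability, bounded convergence gives
$$\mathbb E[K^{1-\alpha};\,K\ge w_0d/2]\sim d^{1-\alpha}\,\mathbb E[W^{1-\alpha}].\tag{8}$$
All estimates conditional on $K$ below are uniform over $K\ge w_0d/2$.

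For each child $j$, put $H_j=h_j-X(i)$. Given $K$, these vectors are i.i.d. Let $\eta_j=v_j\operatorname{sgn}\theta$, so that $P(\eta_j=1)=(1+\beta)/2$. Define
$$A_j=\frac{H_j^{(1)}}{\mu\beta d}=\eta_jW_j+\Delta_j,\qquad B_j=\frac{d^{3/4}H_j^{(2)}}{\mu\beta d}.$$

Given $W_j$ and $v_j$, the vector $H_j-X(j)$ is compound Poisson with mean $\mu\beta d\,\eta_jW_j\,m$. Each cumulant of each coordinate is $O(dW_j)$. Hence, for every $p\ge1$ and $d\ge1/w_0$,
$$\mathbb E\big[|\Delta_j|^p\mid W_j,v_j\big]\le C_p(W_j/d)^{p/2},\qquad \mathbb E\big[|B_j|^p\mid W_j,v_j\big]\le C_p\,d^{p/4}W_j^{p/2}.\tag{9}$$
For $p<2\alpha$, averaging gives $\|\Delta_j\|_p\le Cd^{-1/2}$ and $\|B_j\|_p\le Cd^{1/4}$. Also $|B_j|\to\infty$ in probability. Indeed, given $N_j$, it is the absolute value of a centered Gaussian with variance proportional to $(N_j+1)/\sqrt d$.

Suppose that $f(0)=0$ and that $f$ has Lipschitz constant $O(d^{3/4})$. Then
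$$\Big|\sum_{j\in\mathcal N(i)}f(h_j)-\sum_{j=1}^Kf(H_j)\Big|\le Cd^{3/4}\Big((K+1)\|X(i)\|+\sum_{j=1}^K\|X(j)\|\Big).\tag{10}$$
Given the tree, weights and labels, every $L^p$ norm of the right side is $O(d^{3/4}K)$. For fixed $\varepsilon>0$, the probability that it exceeds $\varepsilon\mu\beta dK$ therefore decays faster than every power of $d$.

### C.2 A network of width five

Fix $0<\rho<\beta$. With $a=h^{(1)}$ and $b=d^{3/4}h^{(2)}$, take
$$f(h)=2\sigma(a)-(1+\rho)\min(|a|,|b|).$$
This has width five, because
$$\min(|a|,|b|)=2\sigma(a)+\sigma(b)+\sigma(-b)-\sigma(a+b)-\sigma(a-b).$$

Condition on $K$. Write $\langle\cdot\rangle$ for the average over the $K$ children, and put $Q_j=\min(|A_j|,|B_j|)$. Fix a small $\varepsilon>0$ and a number $p$ with
$$\max(2\alpha-2,\ 8\alpha/5)<p<2\alpha.$$
Each of the following three statements fails with probability $o(d^{1-\alpha})$.

**(a) $\langle|\Delta_j|\rangle\le\varepsilon$.** The Minkowski and Markov inequalities bound the failure probability by $Cd^{-p/2}$.

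**(b) $|\langle Q_j\rangle-M|\le\varepsilon$.** First,
$$P\big(\max_jQ_j>K^{7/8}\big)\le CK\,d^{p/4}K^{-7p/8}\le Cd^{1-5p/8}=o(d^{1-\alpha}).$$
Next let $Q'_j=\min(Q_j,K^{7/8})$. Its mean is at most $\mathbb E|A_j|=M+o(1)$. Its mean is at least $M-o(1)$ by Fatou's lemma, since $\min(Q_j,(w_0d/2)^{7/8})\to W_j$ in probability. Its variance is at most $K^{7/8}\mathbb EQ'_j\le CK^{7/8}$. Bernstein's inequality now gives
$$P(|\langle Q'_j\rangle-M|>\varepsilon)\le2\exp(-K^{1/8}/C).$$

**(c) $\langle\sigma(\eta_jW_j)\rangle\ge(1+\beta)M/2-\varepsilon$.** The summands are i.i.d. and nonnegative, with a fixed law of mean $(1+\beta)M/2$. The failure probability is therefore exponentially small in $K$.

Suppose that (a)–(c) hold and that the right side of (10) is at most $\varepsilon\mu\beta dK$. Then
$$\frac{y^+}{\mu\beta dK}\ge2\langle\sigma(A_j)\rangle-(1+\rho)\langle Q_j\rangle-\varepsilon\ge(\beta-\rho)M-7\varepsilon>0.$$
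Likewise,
$$\frac{y^-}{\mu\beta dK}\ge(1+\rho)\langle Q_j\rangle-2\langle\sigma(-A_j)\rangle-\varepsilon\ge(1+\rho)M-2\langle U_j\rangle-5\varepsilon,$$
where $U_j=\sigma(-\eta_jW_j)$. These variables have mean $(1-\beta)M/2$ and tail asymptotic to $\frac{1-\beta}2c_*w^{-\alpha}$. Thus $y^-\le0$ requires
$$\langle U_j\rangle-\mathbb EU_1>(\beta+\rho)M/2-3\varepsilon.$$

Apply (6), (7) and (8), and let $\varepsilon\to0$. This gives
$$\limsup_{d\to\infty}d^{\alpha-1}\operatorname{err}(y)\le\frac\kappa2\Big(\frac{2\beta}{\beta+\rho}\Big)^\alpha.$$
Letting $\rho$ increase to $\beta$ slowly enough with $d$ gives error at most $(\kappa/2+o(1))d^{1-\alpha}$.

The linearization of this network has $f(h)=h^{(1)}$. By Theorem 1, its error is at most $(\kappa+o(1))d^{1-\alpha}$. This proves the upper bounds in all three parts of Theorem 3.

### C.3 Lower bounds from one hub

Fix $0<t<t'$. Let $J$ be the event that $K\ge w_0d/2$ and exactly one child has $\eta_j=-1$ and $W_j\in(tK,t'K)$. On $J$, let $\xi=W_j/K$ for that child.

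**Lemma 3.** *As $d\to\infty$,*
$$P(J)\sim\kappa(\beta M)^\alpha\big(t^{-\alpha}-t'^{-\alpha}\big)d^{1-\alpha}.$$
*Conditionally on $J$, up to terms tending to zero in probability,*
$$\frac{\sum_{j\in\mathcal N(i)}h_j^{(1)}}{\mu\beta dK}=\beta M-\xi,\qquad \frac{\sum_{j\in\mathcal N(i)}|h_j^{(1)}|}{\mu\beta dK}=M+\xi,\qquad \frac S{\beta dK}=\beta M-\xi.$$
*Moreover, $K^2\le V\le CK^2$ with conditional probability tending to one. Without conditioning on $J$, the same conclusions hold with $\xi=0$.*

*Proof.* Given $K$, each child meets the two conditions with probability
$$p_K\sim\tfrac{1-\beta}2\,c_*\big(t^{-\alpha}-t'^{-\alpha}\big)K^{-\alpha}.$$
Since $Kp_K\to0$, we have $P(J\mid K)\sim Kp_K$. Equation (8) gives the first claim.

Given $K$, $J$ and the index of the exceptional child, the law of the other children is within total variation distance $Kp_K=o(1)$ of their unconditioned law. The law of large numbers and (9) show that their averages of $A_j$ and $|A_j|$ tend to $\beta M$ and $M$. By (9), the exceptional child has $A_j/K+\xi\to0$ in probability. Together with (10), this proves the first two identities.

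For sum aggregation, $V=(K+1)^2+4K+\sum_jN_j$. With conditional probability tending to one,
$$\sum_jN_j\le2dK(M+t')\le CK^2.$$
This gives the bounds on $V$. Finally, given the tree and labels, $\sum_jh_j^{(1)}-\mu S$ is a centered Gaussian of variance $V$. So the third identity follows from the first.

The unconditional argument is the same, with no exceptional child. ∎

**Linear networks.** Consider any sequence of linear sum GCNs, with parameters $\gamma=\gamma_d$ in (2). After passing to a subsequence, there are two cases.

- Suppose that $\gamma d$ is bounded above. By Lemma 3, $0<S/\sqrt V\le2\beta^2Md$ with probability tending to one. Hence (2) is bounded away from zero.
- Suppose that $\gamma d\to\infty$, and take $t>\beta M$. Conditionally on $J$, Lemma 3 gives $\gamma S/\sqrt V\to-\infty$ in probability. Hence the error is at least $(1-o(1))P(J)$.

Letting $t\downarrow\beta M$ and $t'\to\infty$ gives $e_{\rm lin}\ge(\kappa-o(1))d^{1-\alpha}$. This proves part 1. The lower bound in part 2 follows from Theorem 1.

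**Networks with weights parallel to $m$.** At any width, such a network has $f(h)=c_1h^{(1)}+c_2|h^{(1)}|$. The zero network has error $1/2$, so we may normalize $c_1^2+c_2^2=1$. Pass to a subsequence on which the coefficients converge, and use the same letters for their limits. By Lemma 3,
$$\frac{y^\pm}{\mu\beta dK}=M(c_1\beta\pm c_2)-\xi(c_1\mp c_2)+o(1)$$
in probability. This holds conditionally on $J$, and unconditionally with $\xi=0$.

If $c_1\beta<|c_2|$, one of $y^\pm$ is negative with probability tending to one. The error is then at least $\frac12-o(1)$.

Otherwise $|c_2|\le c_1\beta<c_1$. Define
$$t_\pm=M\,\frac{c_1\beta\pm c_2}{c_1\mp c_2}\ge0,\qquad\text{so that}\qquad t_+t_-=M^2\,\frac{c_1^2\beta^2-c_2^2}{c_1^2-c_2^2}\le(\beta M)^2.$$
For either sign, taking $t>t_\pm$ makes $y^\pm<0$ on $J$ with conditional probability tending to one. Let $t\downarrow t_\pm$ and $t'\to\infty$. By (7) and the arithmetic–geometric mean inequality,
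$$\liminf d^{\alpha-1}\operatorname{err}(y)\ge\kappa(\beta M)^\alpha\,\frac{t_+^{-\alpha}+t_-^{-\alpha}}2\ge\kappa,$$
where $0^{-\alpha}=\infty$. This proves part 3 and completes the proof of Theorem 3. ∎

## D Analysis of the universal node

Because $X(o)=0$, the vectors $h_j$ at the original nodes are unchanged. Every sum GCN therefore has the form
$$y=f(h_o)+y_0,$$
where $y_0$ is the same network applied to the original graph.

By the central limit theorem, $h_o/\sqrt n$ converges to $\Gamma\sim N(0,I+\mu^2mm^\top)$. Given all labels and features, the law of the root's original depth-two neighborhood converges to the law of the tree in Section 3.1, because their empirical distribution converges. Thus $h_o/\sqrt n$ and this neighborhood converge jointly, and their limits are independent.

**Part 1.** The zero model has error $1/2$. For any other sequence of linear models, normalize $\|w\|=1$ and pass to a subsequence on which $w$ converges. Then $y/\sqrt n$ converges to a nondegenerate centered Gaussian that is independent of $v_i$. The error tends to $1/2$.

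**Part 2.** With $a=h^{(1)}$ and $b=d^{1/4}h^{(2)}$, take
$$f(h)=a+\min(|a|,|b|)=2\sigma(a)+2\sigma(b)-\sigma(a+b)-\sigma(b-a).$$
This function vanishes on the open cone $\mathcal U=\{h:a<0,\ |a|<|b|\}$. It is nonzero almost everywhere outside $\mathcal U$.

If $h_o\in\mathcal U$, then $y=y_0$. Otherwise $f(h_o)$ has order $\sqrt n$ and asymptotically determines the sign of $y$, independently of $v_i$. Hence
$$\limsup_{n\to\infty}\operatorname{err}(y)\le\tfrac12P(\Gamma\notin\mathcal U)+P(v_iy_0\le0),$$
where the last probability is computed on the tree.

As $d\to\infty$, we have $P(\Gamma\in\mathcal U)\to1/2$. The law of large numbers, together with (9) and (10) for $W\equiv1$, gives
$$d^{-2}\,v_i\sum_{j\in\mathcal N(i)}h_j^{(1)}\to\mu\theta^2>0$$
in probability. The remaining part of $y_0$ has absolute value at most $d^{1/4}\sum_j|h_j^{(2)}|$, whose expectation is $O(d^{7/4})$. Therefore $P(v_iy_0\le0)\to0$, and the limiting error is at most $1/4$.

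Part 1 and Theorem 1 give the matching lower bound. ∎
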